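# THE HALF-POOL THRESHOLD FOR FIXED-SEQUENCE CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor can be certified by labeling part of a finite pool and bounding its risk on the rest. When $T$ gates are compared, the existing hypergeometric certificate pays a Bonferroni factor $T$. Fixed-sequence testing removes this factor for population risks, but its proof needs fixed hypotheses, and remaining-pool risks are random. We show that its validity has a phase transition in the labeled fraction $p$. For $p\le1/2$, unadjusted fixed-sequence testing keeps its nominal level, up to a remainder that vanishes as the gates grow, however they overlap. For every $p>1/2$, its error can approach one, even for nested thresholds. The effective number of tests is $T^{(2p-1)_+^2}$, with upper and lower bounds that match up to logarithmic factors. The proofs compare two erroneous certification draws, using Gaussian isoperimetry below the threshold and coupled diffusions above it. We also give two certificates that have no remainder.

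## 1 INTRODUCTION

An archive of images is to be classified. An auditor labels a random part of it and chooses an acceptance gate, and the accepted predictions on the other images are released. The errors that matter are those among the images nobody labeled. Anonymous (2026) bound this remaining-pool risk by hypergeometric inversion. Their loss records whether any mechanism in a portfolio errs, so the bound covers every router over that portfolio.

That certificate divides its failure budget among $T$ thresholds. For population risks there is a cheaper option: order the gates in advance, test each at the full level, and stop at the first failure (Bauer, 1991; Angelopoulos et al., 2025). An error then requires passing the first unsafe gate, which is one fixed test. Anonymous (2026, Appendix A.8) point out that this argument does not establish a remaining-pool guarantee. On a pool, the draw decides which gates are unsafe. A draw that misses a gate's errors both improves its test result and leaves those errors in the remainder.

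We ask how much multiplicity correction an ordered remaining-pool certificate needs. The answer depends on whether more records are labeled than are left. If at most half are labeled, no correction is needed in large pools (Theorem 2). If a fraction $p>1/2$ is labeled, the per-test level must be divided by $T^{(2p-1)^2+o(1)}$, and this suffices (Theorem 3). Labeling a larger share of the pool can therefore invalidate a procedure whose individual tests all remain exact. Section 4 gives finite-sample certificates with explicit constants.

## 2 GATE CHAINS AND REMAINING-POOL RISK

A pool has $N$ records with fixed losses $\ell_i\in\{0,1\}$. A *chain* is an ordered list of nonempty acceptance sets $A_1,\dots,A_T\subseteq[N]$, fixed before sampling. It is *nested* if $A_1\subseteq\dots\subseteq A_T$, as for increasing thresholds on a score. We label a uniformly random $n$-subset $S$, and write

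$$m=N-n,\qquad p=n/N,\qquad q=1-p,\qquad \kappa=(2p-1)_+ .$$

Gate $t$ accepts $N_t$ records, of which $K_t$ are errors. The corresponding counts in $S$ are $n_t$ and $k_t$, and $m_t=N_t-n_t$. For a target $\alpha\in(0,1)$, the gate is *unsafe* if $K_t-k_t>\alpha m_t$. When $\ell_i$ is the union error of a portfolio, a safe gate has remaining-pool risk at most $\alpha$ under every router.

Fix a per-test level $\gamma\in(0,1/2)$ and define $z$ by $\Phi(-z)=\gamma$, where $\Phi$ is the standard normal CDF. Let $F_{N,K,n}$ be the hypergeometric CDF. Gate $t$ *passes* if

$$m_t>0\quad\text{and}\quad F_{N_t,\;k_t+\lfloor\alpha m_t\rfloor+1,\;n_t}(k_t)<\gamma. \tag{1}$$

This is the test of Anonymous (2026), who take $\gamma=\delta/T$ for a total budget $\delta$. Since $F$ is nonincreasing in $K$, a given gate both passes and is unsafe with probability at most $\gamma$.

The fixed-sequence procedure *certifies* gate $t$ if gates $1,\dots,t$ all pass. Its error is

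$$\mathrm{Err}=P(\text{some certified gate is unsafe}).$$

Controlling Err permits any later choice among the certified gates. For fixed hypotheses, the analogous error is at most $\gamma$ for every chain.

**Proposition 1 (Fixed-sequence validity does not transfer verbatim).** *Fix $\alpha$ and $\gamma$, and let $N\to\infty$. If $n/N$ tends to a limit in $(1/2,1)$, there are pools and chains with $\mathrm{Err}\to1$. If $n=N/2$, there are pools and chains with $\mathrm{Err}\ge1/2-o(1)$.*

The construction (Appendix A) uses exponentially many gates, so a positive result for (1) must limit the complexity of the chain. We use the label-free quantities

$$M=\min_tN_t,\qquad L=\log(3TM),\qquad \Lambda=\sum_{i=1}^N\max_{t:\,i\in A_t}N_t^{-3/2},\qquad \rho=(\Lambda L^2)^{1/4}, \tag{2}$$

where an empty maximum is zero. The condition $\rho\to0$ is mild:

- Every chain has $\Lambda\le TM^{-1/2}$, so $\rho\to0$ when $T$ is fixed and $M\to\infty$.
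- Nested gates, tested in any order, have $\Lambda\le\sum_{i\ge1}\max(i,M)^{-3/2}\le3M^{-1/2}$.
- Gates that each accept a fixed fraction of the pool have $\Lambda=O(M^{-1/2})$.

In the last two cases, $\log(3T)=o(M^{1/4})$ suffices. Throughout, $p\in[p_0,1-p_0]$ for some $p_0>0$, and $C$ denotes constants depending only on $(\alpha,\gamma,p_0)$.

## 3 THE HALF-POOL THRESHOLD AND A TWO-DRAW PRINCIPLE

**Theorem 2 (No correction up to half the pool).** *If $n\le N/2$, then every pool and every chain satisfy*

$$\mathrm{Err}\le\gamma+C\rho .$$

The leading term cannot be improved, since a single gate attains it in the limit.

**Why one half matters.** Define

$$W_t=K_t-\alpha N_t,\quad \sigma_t^2=pq\,\alpha(1-\alpha)N_t,\quad \mu_t=-\frac{qW_t}{\sigma_t},\quad X_t=\frac{k_t-\alpha n_t-pW_t}{\sigma_t}. \tag{3}$$

Here $\mu_t$ is the gate's standardized slack on the whole pool, and $X_t$ is sampling noise. The two relevant events are

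$$\text{unsafe: } X_t+\mu_t<0,\qquad\qquad \text{pass: } qX_t-p\mu_t+z<0. \tag{4}$$

The first description is exact, and the second is accurate for large gates (Appendix B). As the slack grows, the unsafe boundary moves left at speed one and the failure boundary moves right at speed $p/q$. If $p>q$, a gate can be unsafe far more often than it fails, and a chain of such gates accumulates errors without stopping. Theorem 2 says that for $p\le q$, no pattern of slacks and overlaps causes any accumulation in the limit.

**Theorem 3 (The price of labeling more than half).** *Let $p>1/2$.*

*(a) Every pool and every chain satisfy*

$$\mathrm{Err}\le 2\,T^{\kappa^2}e^{-z^2/2}+C\rho\le 6(1+z)\,\gamma\,T^{\kappa^2}+C\rho .$$

*(b) There is an absolute constant $c>0$ such that, for each $T\ge3$, some sequence of pools and $T$-gate chains with $M\to\infty$ and $n/N\to p$ has*

$$\lim\mathrm{Err}\ge c\,\min\Big\{1,\ \gamma\,\big(T/\sqrt{\log T}\big)^{\kappa^2}\Big\}.$$

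*(c) Let $0<\theta<\kappa^2$, and use any levels $\gamma_T\in[T^{-\theta},1/2)$. There are nested chains with $n/N\to p$ for which $\lim_{T\to\infty}\lim_{M\to\infty}\mathrm{Err}=1$.*

In large pools, the largest per-test level that keeps Err below a fixed $\delta$ is thus $T^{-\kappa^2+o(1)}$, for arbitrary and nested chains alike. The exponent vanishes at $p=1/2$ and reaches the Bonferroni value only as $p\to1$.

Both lower bounds use events on which *all* gates pass. They therefore also apply to the intersection–union rule, which certifies nothing unless every test succeeds. For fixed hypotheses, that rule needs no correction (Berger, 1982).

### 3.1 Two erroneous draws constrain each other

A *Gaussian chain* consists of unit vectors $v_t\in\mathbb R^d$ and real numbers $\mu_t$. It follows the rules (4) with $X_t=\langle v_t,g\rangle$, where $g$ is standard normal. Let $\Psi_T(p,z)$ be the supremum of the error over Gaussian chains with at most $T$ gates.

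**Proposition 4 (Gaussian chain inequalities).** *Let $z>0$. If $p\le1/2$, then $\Psi_T(p,z)=\Phi(-z)$ for every $T$. If $p>1/2$, then $\Psi_T(p,z)\le2T^{\kappa^2}e^{-z^2/2}$.*

One observation replaces the fixed first unsafe gate. Suppose outcomes $x$ and $x'$ both lead to an error, and the first error of $x$, at gate $t$, comes no later than that of $x'$. Then gate $t$ is unsafe under $x$ and passes under $x'$. Eliminating the unknown slack from (4) gives

$$\langle v_t,\;px+qx'\rangle<-z. \tag{5}$$

For $p\le1/2$, this keeps the error set at distance $2z$ from its reflection through the origin, and isoperimetry bounds its measure. For $p>1/2$, we drive the two outcomes by opposite Brownian motions. The noise survives in (5) with coefficient $p-q=\kappa$, and the square of this coefficient multiplies the entropy of the index $t$.

## 4 CERTIFICATES WITHOUT A REMAINDER

### 4.1 A finite-sample certificate for arbitrary chains

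A more conservative test removes the restriction on the chain. Let each $w_t:[N]\to\mathbb R$ take values in an interval of length one, and let $\bar w_t(B)$ be its average over $B$. For gates, take $w_t(i)=\mathbf 1\{i\in A_t\}(\ell_i-\alpha)$. Then $\bar w_t(S)=(k_t-\alpha n_t)/n$, and unsafe means $\bar w_t(S^c)>0$.

**Theorem 5 (Exact fixed-sequence certification).** *For $\delta\in(0,1)$, let index $t$ pass when*

$$\bar w_t(S)\le-s\Big(\sqrt{\log(2/\delta)}+\big(1-\tfrac mn\big)_+\sqrt{\log T}\Big),\qquad s^2=\tfrac12\big(\tfrac1n+\tfrac1m\big)\big(1+\tfrac1m\big). \tag{6}$$

*For all $n,m,T\ge1$, with probability at least $1-\delta$, every certified index has $\bar w_t(S^c)\le0$.*

For $n\le m$, this is the Hoeffding–Serfling margin of a single test at level $\delta/2$. The Bonferroni factor $T$ becomes 2, however long the chain is.

### 4.2 Deploying only the last gate

An auditor may commit to using the last certified gate. Let $\mathrm{Err}_{\rm last}\le\mathrm{Err}$ be the probability that this gate exists and is unsafe. The half-pool threshold remains sharp for this weaker criterion, but for nested chains the loss beyond it is bounded independently of $T$.

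**Proposition 6 (The last gate of a nested chain).**

*(a) For each $p>1/2$, there are nested two-gate chains with $M\to\infty$, $n/N\to p$, and $\lim\mathrm{Err}_{\rm last}>\gamma$.*

*(b) For every $p$ and fixed $T$, nested chains satisfy $\limsup_{M\to\infty}\mathrm{Err}_{\rm last}\le\gamma\log(e/\gamma)$.*

*(c) Suppose instead that records are labeled independently with probability $p$. Let gate $t$ pass when $k_t-\alpha n_t\le c_t$, where*

$$\max_{0\le K\le N_t}P\big(Y_K\le c_t,\ Y_K<K-\alpha N_t\big)\le\gamma,\qquad Y_K=(1-\alpha)\mathrm{Bin}(K,p)-\alpha\,\mathrm{Bin}(N_t-K,p),$$

*and the binomials are independent. Then every nested chain on every pool has $\mathrm{Err}_{\rm last}\le\gamma\log(e/\gamma)$.*

The cutoffs in (c) are computable without labels. The choice $\gamma=0.0087$ gives error at most $0.05$ on any threshold grid.

## 5 NUMERICAL COMPARISON

The primary protocol of Anonymous (2026) labels 1,844 of 6,149 records, so it lies below the threshold. Their DeepSets gate has $n_t=865$ and $m_t=1{,}932$. In the normal approximation, a gate passes when its sample risk is below $\alpha$ by $z\sqrt{\alpha(1-\alpha)(1/n_t+1/m_t)}$. Table 1 evaluates this margin. Two chains can share the budget by a union bound.

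Table 1: Approximate margins at $\alpha=0.10$, $\delta=0.05$, $T=40$. These are calculations, not experiments.

| Procedure | Guarantee | $\gamma$ | $z$ | Margin |
|---|---|---|---|---|
| Bonferroni grid | Exact, all passing gates | .00125 | 3.02 | .037 |
| Proposition 6(c) | Exact, last gate, independent labeling | .0087 | 2.38 | .029 |
| Theorem 2, two chains | Up to $C\rho$, all certified gates | .025 | 1.96 | .024 |
| Theorem 2, one chain | Up to $C\rho$, all certified gates | .05 | 1.64 | .020 |

A smaller margin increases coverage only if the earlier gates pass, so the starting point should still be chosen on tuning data.

## 6 RELATED WORK

**Ordered risk certification.** Fixed-sequence and intersection–union tests are classical (Bauer, 1991; Berger, 1982), and learn-then-test applies the former to population risks (Angelopoulos et al., 2025). Anthony & Salehzadeh Nobari (2026) use it to certify missed mass, which does not depend on the audit draw. Manoharan (2026) certifies the whole accepted pool and transfers the result to its unaudited part at the inflated target $\alpha/(1-f)$, where $f$ is the audited fraction. Theorem 2 keeps the target $\alpha$. Our setting and the test (1) come from Anonymous (2026).

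**Random hypotheses and realized error rates.** Fithian et al. (2015) show that ordered testing can fail for data-dependent hypotheses and restore it under an independence condition. The closest positive result is the step-down procedure of Luo et al. (2023), which builds on Guo & Romano (2007). It controls the false discovery proportion of the *final* list exactly, by advancing along one ranking a record at a time under independent target–decoy assignments. Proposition 6 concerns arbitrary grids, and Theorems 2 and 3 concern all certified gates in chains that need not be nested. Simultaneous envelopes (Katsevich & Ramdas, 2020; Song et al., 2026) cover all thresholds of a ranking by widening the pointwise bounds. We determine when stopping at the first failure makes widening unnecessary.

**Probabilistic tools.** Separating a set from its reflection is the Gaussian analogue of Kleitman's (1966) diameter problem. Proving Gaussian inequalities through entropy-minimizing drifts follows Föllmer (1985) and Lehec (2013). The martingale bound behind Theorem 5 follows Serfling (1974) and El-Yaniv & Pechyony (2009). Appendix B combines Hájek's (1960) coupling with Lindeberg replacement and soft-max smoothing (Chatterjee, 2006; Chernozhukov et al., 2013).

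## 7 LIMITATIONS AND CONCLUSION

We have not computed the constant $C$, and the rate of $\rho$ is slow. Theorem 2 therefore does not give a numerical guarantee at the sizes of Section 5. We do not know whether (1) is exactly valid for nested chains when $n\le N/2$. Theorem 5 is exact but ignores variance, so it is conservative for small gates and small $\alpha$. The lower bounds are worst-case constructions, and the nested ones use very large pools. All our guarantees concern a target $\alpha$ fixed in advance.

Randomness of the hypotheses does not by itself force a multiplicity correction. Stopping at the first failure protects a large remainder as long as it is no smaller than the sample. Beyond that point, the cost of a chain grows as $T^{(2p-1)^2}$.

## REFERENCES

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 19, 2025.

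Anonymous. Router-uniform selective prediction under candidate-set shift. Submission to ICLR 2027, 2026.

M. Anthony and K. Salehzadeh Nobari. Finite-sample coverage audits for high-recall candidate generation. arXiv:2607.21480, 2026.

P. Bauer. Multiple testing in clinical trials. *Statistics in Medicine*, 10, 1991.

R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24, 1982.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.

R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, 35, 2009.

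W. Fithian, J. Taylor, R. Tibshirani, and R. J. Tibshirani. Selective sequential model selection. arXiv:1512.02565, 2015.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

W. Guo and J. P. Romano. A generalized Šidák–Holm procedure and control of generalized error rates under independence. *Statistical Applications in Genetics and Molecular Biology*, 6, 2007.

J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 1960.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 48, 2020.

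D. J. Kleitman. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1, 1966.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49, 2013.

D. Luo, A. Ebadi, K. Emery, Y. He, W. S. Noble, and U. Keich. Competition-based control of the false discovery proportion. *Biometrics*, 2023. arXiv:2011.11939.

J. Manoharan. Audited selective verification for risk-controlled N-1 thermal contingency screening under deployment shift. arXiv:2607.13221, 2026.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2, 1974.

Z. Song, Y. Jin, and E. J. Candès. Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726, 2026.

V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27, 1982.

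## A Proofs and constructions

### A.1 Proof of Proposition 1

Let the errors of the pool form a set $D$ of fixed size $d$. Let $\mathcal F$ be a family of $n$-sets, any two of which share at least $g_N\to\infty$ records. The chain lists the gates $B\cup D$, $B\in\mathcal F$, in any order.

Suppose $S\in\mathcal F$ and $D\not\subseteq S$. Every gate then has $n_t\ge g_N$, $k_t\le d$, and $m_t\ge1$. Put $j=\lfloor\alpha m_t\rfloor+1$. The CDF in (1) is the probability that at least $j$ of $k_t+j$ errors are unsampled. By Markov's inequality it is at most $(d+1)m_t/N_t$, so the gate passes if $m_t/N_t<\gamma/(d+1)$. Otherwise, the hypergeometric variable in (1) has mean at least $\alpha\gamma g_N/(d+1)$ and variance at most its mean. The gate then passes for large $N$ by Chebyshev's inequality.

Thus all gates are certified. The gate $S\cup D$ leaves only errors and is unsafe. Hence $\mathrm{Err}\ge P(S\in\mathcal F)-(n/N)^d$.

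In the first case, take all $n$-sets, with $g_N=2n-N$. In the second, fix a set $H$ of size $N/2$ and take $\mathcal F=\{B:|B\cap H|\ge N/4+N^{1/4}\}$. Then $g_N=2N^{1/4}$ works, and $P(S\in\mathcal F)\to1/2$ by the hypergeometric central limit theorem. Finally, let $d$ grow slowly with $N$. □

### A.2 Proof of Proposition 4

Let $\nu$ be standard Gaussian measure. Let $\tau(x)$ be the first certified unsafe index at outcome $x$, or $\infty$ if there is none. Write $E=\{\tau<\infty\}$ and $\eta=\nu(E)$, and assume $\eta>0$.

If $t=\tau(x)\le\tau(x')<\infty$, then $\langle v_t,x\rangle+\mu_t<0$ and $q\langle v_t,x'\rangle-p\mu_t+z<0$. Adding $p$ times the first inequality to the second gives (5). Taking $x'=x$ also gives $\langle v_t,x\rangle<-z$.

**The case $p\le1/2$.** For $x,x'\in E$ ordered in this way,

$$q\langle v_t,x+x'\rangle=\langle v_t,px+qx'\rangle+(q-p)\langle v_t,x\rangle<-z-(q-p)z=-2qz .$$

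So $|x+x'|>2z$ for all $x,x'\in E$. The open $z$-neighborhoods $E^z$ and $(-E)^z$ are therefore disjoint. They have equal measure, so $\nu(E^z)\le1/2$. The Gaussian isoperimetric inequality (Borell, 1975) states that $\nu(E^z)\ge\Phi(\Phi^{-1}(\eta)+z)$. Hence $\eta\le\Phi(-z)$. A single gate with $\mu_1=z$ attains equality.

**The case $p>1/2$.** We use the following standard fact (Föllmer, 1985; Lehec, 2013). For a Borel set $A$ with $\nu(A)>0$ and $s\in[0,1)$, put

$$h_A(s,y)=P(y+\sqrt{1-s}\,g\in A),\qquad u_A=\nabla_y\log h_A.$$

Given a Brownian motion $B$, the equation $dY_s=u_A(s,Y_s)\,ds+dB_s$, $Y_0=0$, has a unique solution adapted to $B$. Its law is that of Brownian motion conditioned to lie in $A$ at time one, and

$$\mathbb E\int_0^1|u_A(s,Y_s)|^2\,ds=2\log\frac1{\nu(A)}. \tag{7}$$

Choose a median $t^*$ of $\tau$ on $E$. Then $E_1=\{\tau\le t^*\}$ and $E_2=\{t^*\le\tau<\infty\}$ both have measure at least $\eta/2$. Let $Y$ solve the equation for $E_1$ driven by $B$, and let $Y'$ solve it for $E_2$ driven by $-B$. Call their drifts $u_s$ and $u'_s$, and put $J=\tau(Y_1)$. By (5), almost surely,

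$$z<-\langle v_J,pY_1+qY'_1\rangle=-\Big\langle v_J,\ \kappa B_1+\int_0^1(pu_s+qu'_s)\,ds\Big\rangle. \tag{8}$$

Let $\hat u_s=u_{\{\tau=t\}}(s,Y_s)$ on the event $J=t$. Conditionally on $J=t$, the process $Y$ is Brownian motion conditioned to end in $\{\tau=t\}$, so its drift is $\hat u$. Thus $\mathbb E\langle v_J,Y_1\rangle=\mathbb E\int_0^1\langle v_J,\hat u_s\rangle\,ds$. Since $B_1=Y_1-\int_0^1u_s\,ds$,

$$\mathbb E\langle v_J,B_1\rangle=\mathbb E\int_0^1\langle v_J,\hat u_s-u_s\rangle\,ds. \tag{9}$$

Let $\mathcal B_s$ be the filtration of $B$. The Markov property gives $P(J=t\mid\mathcal B_s)=(h_{\{\tau=t\}}/h_{E_1})(s,Y_s)$ for $t\le t^*$. The numerators sum to $h_{E_1}$, so $\mathbb E[\hat u_s\mid\mathcal B_s]=u_s$. Hence $\hat u-u$ is orthogonal to all adapted processes in $L^2(ds\otimes P)$, including $u$ and $u'$.

Write $\|\cdot\|$ for the norm of this space. Applying (7) to $E_1$ and to each of its pieces of positive measure gives

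$$\|\hat u-u\|^2=\|\hat u\|^2-\|u\|^2=2\sum_tP(J=t)\log\frac1{P(J=t)}\le2\log T .$$

Take expectations in (8), substitute (9), and apply Cauchy–Schwarz with $|v_J|=1$. Orthogonality and (7) then give

$$z^2\le\|\kappa(\hat u-u)+pu+qu'\|^2=\kappa^2\|\hat u-u\|^2+\|pu+qu'\|^2\le2\kappa^2\log T+2\log(2/\eta).$$

Rearranging proves the claim. □

### A.3 Proofs of Theorems 2 and 3(a)

The bounds are trivial unless $\rho$ is small. In that case, Lemma 7(a) of Appendix B gives $\mathrm{Err}\le\Psi_T(p,z-C\rho)+C\rho$. Now apply Proposition 4.

For $p\le1/2$, use $\Phi(-z+C\rho)\le\gamma+C\rho$. For $p>1/2$, we may assume $2T^{\kappa^2}e^{-z^2/2}\le1$. Replacing $z$ by $z-C\rho$ multiplies this quantity by at most $e^{Cz\rho}=1+O(\rho)$. The second inequality of Theorem 3(a) follows from the Mills bound

$$\Phi(-x)\ge \frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)},\qquad x\ge0. \tag{10}$$

□

### A.4 Proof of Theorem 3(b) and (c)

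We use two pool designs, each with $n=\lfloor pN\rfloor$ and a size parameter $h\to\infty$.

- **Nested design.** Take $N_t=h^t$ and $N=N_T$.
- **Common-core design.** For $r\in[0,1)$, each gate has $h$ records. A core of $\lfloor r^2h\rfloor$ records, with error fraction $\alpha$ up to rounding, belongs to all gates. Every other record belongs to exactly one gate.

Given target slacks $\mu_t$, set $K_t=\lfloor\alpha N_t-\mu_t\sigma_t/q\rfloor$. For large $h$, these counts can be realized by placing errors in $A_t\setminus A_{t-1}$ or in the private records, respectively. By Lemma 7(b), the pass and unsafe indicators converge jointly in law to those of a Gaussian chain with these slacks. Its coordinates are independent in the first design and have pairwise correlation $r^2$ in the second.

**Part (b).** Define $b$ by $\Phi(-b)=1/T$, and put

$$a=\sqrt{(z^2-\kappa^2b^2)_+},\qquad r=a/z,\qquad r'=\sqrt{1-r^2}.$$

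Then $ra+\kappa r'b\ge z$. Use the common-core design with every slack equal to $\mu=ra+r'b$. In the limit, $X_t=r\xi_0+r'\xi_t$ for independent standard normals $\xi_0,\dots,\xi_T$.

Suppose that $\xi_0<-a$, that exactly one of $\xi_1,\dots,\xi_T$ is below $-b$, and that the others lie in $(-b,b)$. One gate then has $X_t<-\mu$ and is unsafe. All gates pass, because

$$qX_t-p\mu<q(-ra+r'b)-p(ra+r'b)=-ra-\kappa r'b\le-z.$$

This event has probability $\Phi(-a)(1-2/T)^{T-1}\ge\Phi(-a)/9$.

If $\kappa b\ge z$, the last quantity is $1/18$. Otherwise $\Phi(-a)\ge\gamma e^{\kappa^2b^2/2}$, because $\Phi(-x)e^{x^2/2}$ is decreasing. Finally, (10) and $b\le\sqrt{2\log T}$ give $e^{b^2/2}\ge c'T/\sqrt{\log T}$ for an absolute $c'>0$.

**Part (c).** Since $\sqrt\theta<p-q$, there is $\lambda\in(0,1)$ with $p\lambda-\sqrt\theta>q$. Use the nested design with every slack equal to $\mu=\lambda\sqrt{2\log T}$. As $T\to\infty$, we have $T\Phi(-\mu)\to\infty$, so by independence some gate is unsafe with probability tending to one. Also $z\le\sqrt{2\theta\log T}$, so $T\Phi(-(p\mu-z)/q)\to0$. Thus all gates pass with probability tending to one. □

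### A.5 Proof of Theorem 5

Suppose that $f(S)$ changes by at most $c$ when a sampled record is exchanged with an unsampled one. Reveal the sample one record at a time. The completions for two possible values of draw $k$ can be coupled by transposing those values. The resulting sets coincide except with probability $m/(N-k)$, in which case they differ by one exchange. The $k$th Doob martingale increment therefore has conditional range at most $cm/(N-k)$. Moreover, using $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$ for $j>m$,

$$\sum_{k=1}^n\frac{m^2}{(N-k)^2}\le1+\frac{m^2(n-1)}{(m+\frac12)(N-\frac12)}\le\frac{n(m+1)}N=:V.$$

Hoeffding's lemma gives

$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2c^2V/8}\qquad(\lambda\in\mathbb R). \tag{11}$$

Note that $s=(1/n+1/m)\sqrt{V/2}$.

Let $-\Delta$ be the right side of the test in (6), and let $\eta>0$ be the error probability. Take a median $t^*$ of the first certified unsafe index, conditional on an error. Put $G(B)=\max_{t\le t^*}\bar w_t(B)$. A first error at or after $t^*$ forces $G(S)\le-\Delta$. A first error at or before $t^*$ forces $G(S^c)>0$. Each of these two inequalities thus holds with probability at least $\eta/2$. The tail bounds from (11), with $c=1/n$ and $c=1/m$, yield

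$$\Delta\le s\sqrt{\log(2/\eta)}+\mathbb EG(S^c)-\mathbb EG(S). \tag{12}$$

If $n\le m$, let $S'$ be a uniform $n$-subset of $S^c$. It has the law of $S$, and $\mathbb E[\bar w_t(S')\mid S]=\bar w_t(S^c)$. Jensen's inequality gives $\mathbb EG(S^c)\le\mathbb EG(S)$.

If $n>m$, form $S'$ by adding a uniform $(n-m)$-subset of $S$ to $S^c$. Again $S'$ has the law of $S$. With $D_t=\bar w_t(S^c)-\bar w_t(S)$, we have $\mathbb E[\bar w_t(S')\mid S]=\bar w_t(S^c)-(1-m/n)D_t$. Therefore

$$\mathbb EG(S^c)-\mathbb EG(S)\le(1-m/n)\,\mathbb E\max_tD_t\le(1-m/n)\,s\sqrt{\log T}.$$

The last step is the sub-Gaussian maximal inequality, since $\mathbb ED_t=0$ and (11) gives $\mathbb Ee^{\lambda D_t}\le e^{\lambda^2s^2/4}$.

In both cases, (12) implies $\log(2/\delta)\le\log(2/\eta)$, so $\eta\le\delta$. □

### A.6 Proof of Proposition 6

**Part (a).** Use the nested design of Appendix A.4 with $\mu_1=z+u$ and $\mu_2=z$, where $u>0$. In the limit, the second gate passes exactly when it is unsafe, which has probability $\gamma$. By independence,

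$$\lim\mathrm{Err}_{\rm last}=(1-\gamma)\Phi(-z-u)+\gamma\big(1-\Phi(z-pu/q)\big).$$

Since $p>q$, we have $\Phi(z-pu/q)=o(\Phi(-z-u))$ as $u\to\infty$. The limit therefore exceeds $\gamma$ for large $u$.

**Part (c).** The process $R_t=k_t-\alpha n_t$ has independent increments. Gate $t$ passes when $R_t\le c_t$ and is unsafe when $R_t<W_t$. The two events occur together with probability at most $\gamma$.

Let $Q_t$ be the probability that gate $t$ is certified, with $Q_{T+1}=0$. For $Q_t>0$, condition on this event. The probability of stopping at $t$ given $R_t$ is nondecreasing in $R_t$, while the unsafe indicator is nonincreasing. Chebyshev's association inequality gives

$$P(t\text{ is last and unsafe})\le(Q_t-Q_{t+1})\min\{1,\gamma/Q_t\}.$$

The sum over $t$ is at most $\int_0^1\min\{1,\gamma/x\}\,dx=\gamma\log(e/\gamma)$.

**Part (b).** By Lemma 7(b), we may replace the procedure by the rules (4) applied to $\tilde X$. Each rule defines a fixed lower half-line for the random walk in part (c). Pass to a subsequence on which every $\mu_t$ converges in $[-\infty,\infty]$. If the limit is finite, passing while unsafe implies $\tilde X_t<-z$, whose probability tends to $\gamma$. If the limit is infinite, the probability of passing while unsafe tends to zero. The argument of (c) thus applies with $\gamma+o(1)$. □

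## B Gaussian approximation of the finite-pool certificate

Define $v_t(i)=\mathbf 1\{i\in A_t\}(\ell_i-\alpha)/\sqrt{\alpha(1-\alpha)N_t}$. The variable in (3) is then

$$X_t=\sum_iv_t(i)\,\frac{\mathbf 1\{i\in S\}-p}{\sqrt{pq}}.$$

Let $\tilde X_t$ be the same sum for a set $\tilde S$ that contains each record independently with probability $p$. Direct calculation gives

$$\operatorname{Cov}(\tilde X_s,\tilde X_t)=\langle v_s,v_t\rangle,\qquad |v_t|^2=1+\frac{(1-2\alpha)W_t}{\alpha(1-\alpha)N_t},\qquad \|v_t\|_\infty\le\frac C{\sqrt{N_t}}. \tag{13}$$

**Lemma 7 (Transfer from Gaussian chains).**

*(a) If $\rho$ is below a positive constant depending on $(\alpha,\gamma,p_0)$, then $C\rho<z$ and $\mathrm{Err}\le\Psi_T(p,z-C\rho)+C\rho$.*

*(b) Let $T$ be fixed and $M\to\infty$. The sets $S$ and $\tilde S$ can be coupled so that, with probability tending to one, all pass and unsafe indicators agree with the rules (4) applied to $\tilde X$. If the covariances in (13) converge, then $\tilde X$ converges in law to the corresponding centered Gaussian vector.*

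*Proof.* Since $\Lambda\ge M^{-1/2}\ge N^{-1/2}$ and $L\ge1$, for $\rho\le1$ we have

$$L/\sqrt M\le\rho,\qquad L^{3/4}N^{-1/4}\le\rho,\qquad Te^{-2L}\le\rho. \tag{14}$$

**Step 1: linearizing the test.** The counts $n_t$ and $k_t$ can be viewed as hypergeometric variables with $N_t$ and $K_t$ draws. By Hoeffding's (1963) inequality, the event

$$\mathcal G=\big\{|n_t-pN_t|\le\sqrt{N_tL}\ \text{ and }\ |k_t-pK_t|\le\sqrt{N_tL}\ \text{ for all }t\big\}$$

fails with probability at most $4Te^{-2L}$. On $\mathcal G$, we have $m_t>0$ and $|X_t|\le C\sqrt L$.

Fix $t$ and a value of $n_t$ allowed by $\mathcal G$. Put $j=\lfloor\alpha m_t\rfloor+1$ and $\pi(k)=F_{N_t,k+j,n_t}(k)$. Turning one pool record into an error raises the sampled error count by at most one, so $\pi$ is nondecreasing.

For $|k-\alpha n_t|\le(z+1)\sigma_t/q$, the law defining $\pi(k)$ has variance $\sigma_t^2(1+O(\rho))$, and $k$ minus its mean equals $(m_t/N_t)(k-\alpha n_t)+O(1)$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). The Berry–Esseen theorem therefore gives, in this range,

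$$\pi(k)=\Phi\big(q(k-\alpha n_t)/\sigma_t\big)+O(\rho).$$

At $k=k_t$, the argument of $\Phi$ equals $qX_t-p\mu_t$. Consecutive values of $k$ change it by $O(\rho)$. By monotonicity of $\pi$, on $\mathcal G$,

$$qX_t-p\mu_t+z<-C\rho\ \Longrightarrow\ \text{gate }t\text{ passes}\ \Longrightarrow\ qX_t-p\mu_t+z<C\rho. \tag{15}$$

**Step 2: removing distant gates.** Call a gate *relevant* if $|\mu_t|\le C_1\sqrt L$. For a large enough constant $C_1$, on $\mathcal G$ every other gate either is safe or fails. An error on $\mathcal G$ is therefore also an error of the subchain of relevant gates. Each relevant gate has $|\sum_iv_t(i)|\le C\sqrt L$ and, by (13), $|v_t|=1+O(\sqrt{L/M})$.

**Step 3: passing to independent sampling.** Let $S$ and $\tilde S$ be the first $n$ and the first $\tilde n$ entries of a uniform permutation, where $\tilde n\sim\mathrm{Bin}(N,p)$ is independent of the permutation. Except with probability $2e^{-2L}$, we have $|\tilde n-n|\le\sqrt{NL}$.

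Given such a value of $\tilde n$, the difference $X_t-\tilde X_t$ is $\pm(pq)^{-1/2}$ times the sum of $v_t$ over a uniform set of $|\tilde n-n|$ records. For a relevant gate, its mean is $O(L/\sqrt N)$. Its variance under sampling with replacement would be $O(\sqrt{L/N})$. Bernstein's inequality remains valid without replacement, because the moment generating function can only decrease (Hoeffding, 1963, Theorem 4). Hence, except with probability $CTe^{-2L}$,

$$\max_{t\text{ relevant}}|X_t-\tilde X_t|\le C\big(L^{3/4}N^{-1/4}+L/\sqrt M\big)\le C\rho. \tag{16}$$

**Step 4: Gaussian replacement.** Restrict all indices to relevant gates. If there are none, $\mathrm{Err}\le P(\mathcal G^c)$ and (a) holds. Otherwise define

$$f_{\mu,z}(x)=\min_t\max\Big\{x_t+\mu_t,\ \max_{s\le t}\Big(x_s+\frac{z-p\mu_s}q\Big)\Big\}.$$

The rules (4) produce an error exactly when $f_{\mu,z}<0$. This function is 1-Lipschitz in the sup norm and satisfies $f_{\mu,z}-\epsilon=f_{\mu-\epsilon\mathbf 1,\,z-\epsilon}$. Steps 1–3 and (14) give

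$$\mathrm{Err}\le P\big(f_{\mu,z}(\tilde X)<C_2\rho\big)+C\rho .$$

Put $\beta=L/\rho$. For each $t$, replace the maximum of at most $T+1$ terms by $\beta^{-1}\log\sum e^{\beta(\cdot)}$. Replace the outer minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. The resulting function $f^\beta$ is within $\log(T+1)/\beta\le\rho$ of $f_{\mu,z}$. Derivatives of log-sum-exp are joint cumulants of the direction coordinates. By the chain rule, the $k$th derivative of $f^\beta$ in a direction $y$ is thus at most $C\beta^{k-1}\|y\|_\infty^k$ in absolute value, for $k=1,2,3$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals one below $C_2+1$ and zero above $C_2+2$. The third derivative of $\psi(f^\beta/\rho)$ in direction $y$ is bounded by $CL^2\rho^{-3}\|y\|_\infty^3$. Replace the standardized Bernoulli variables in $\tilde X$ by standard normals, one at a time. The first two moments match and the third absolute moments are bounded. By Taylor's theorem, the expectation of $\psi(f^\beta/\rho)$ changes in total by at most

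$$CL^2\rho^{-3}\sum_i\max_t|v_t(i)|^3\le CL^2\rho^{-3}\Lambda=C\rho .$$

With $Z_t=\langle v_t,g\rangle$, it follows that $\mathrm{Err}\le P(f_{\mu,z}(Z)<(C_2+3)\rho)+C\rho$.

Finally, normalize each $v_t$ to unit length. Except with probability $2Te^{-2L}$, this changes $Z$ by at most $CL/\sqrt M\le C\rho$ in the sup norm. After normalization, the event $\{f_{\mu,z}<C\rho\}$ is the error event of a Gaussian chain with slacks $\mu_t-C\rho$ and critical value $z-C\rho$. This proves (a).

**Step 5: fixed chain length.** Under the assumptions of (b), $\rho\to0$ and $L\to\infty$. The Gaussian convergence follows from (13) and the Lindeberg central limit theorem.

For the agreement of indicators, it suffices to consider subsequences on which each $\mu_t$ converges in $[-\infty,\infty]$. Both $X_t$ and $\tilde X_t$ are centered with bounded variance. If the limit is infinite, the exact unsafe rule and (15) show that both sets of indicators are determined by its sign, with probability tending to one. If the limit is finite, the gate is eventually relevant, so $X_t-\tilde X_t\to0$ in probability by (16). In that case $\tilde X_t$ is asymptotically standard normal, so it falls within $C\rho$ of a boundary in (4) with vanishing probability. Together with (15), this proves (b). □
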